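# THE MINIMAX COST OF DYNAMIC STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

In Ruppert's dynamic Robbins–Monro problem the regression function $R_t$ may change arbitrarily with time. Its root is $\theta_t=f(s_t)$, where $s_t$ is observed and $f$ belongs to a known class $T$. Suppose that $R_t(x)$ has the sign of $x-\theta_t$, that $|R_t(x)|\le\omega(|x-\theta_t|)$ for a known concave modulus $\omega$, and that the observations have conditional second moment at most 1. We prove that for every $T$, $\omega$ and $n$ the minimax value of $E\,n^{-1}\sum_{t\le n}|R_t(X_t)|$ is within absolute constant factors of
$$\sup\{\omega(\varepsilon): d(\varepsilon)\ge n\,\omega(\varepsilon)^2\},$$
where $d$ is the sequential fat-shattering dimension of $T$. One procedure attains this order almost surely for all large $n$, up to an additive iterated-logarithm term. Under smoothness and slope conditions we deduce almost sure Cesàro convergence, in truncated distance, for the corresponding Kiefer–Wolfowitz–Blum problem. For $k$-dimensional linear classes and monotone regression functions we also give a nearly optimal recursion requiring $O(k^2)$ operations per step.

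*AMS subject classifications.* Primary 62L20; secondary 62C20, 68Q32.

*Key words and phrases.* Stochastic approximation, changing root, minimax cost, sequential fat-shattering dimension, Kiefer–Wolfowitz problem.

## 1. Introduction.

Suppose that a process must be kept near a target while its operating conditions change. At time $t$ the experimenter learns the conditions $s_t$, sets a control $X_t$, and receives a noisy reading of the mean deviation $R_t(X_t)$ from the target. The correct setting is $\theta_t=f(s_t)$, with $f$ an unknown member of a class $T$. Ruppert (1979) introduced this extension of the problem of Robbins and Monro (1951). Its special feature is that only the root is modelled. The shape of $R_t$ is a new nuisance parameter at every step, and the sequence $s_t$ is arbitrary.

Ruppert proved that $|X_t-\theta_t|\to0$ in Cesàro mean when $T$ can be represented by linear functionals on an inner product space. This covers Hölder functions of exponent greater than $\frac12$. He obtained a rate only in finite dimensions, for a random design that excites every direction and slopes bounded below. He also anticipated analogues for the methods of Kiefer and Wolfowitz (1952) and Blum (1954). The questions left by this work are for which $T$ the process can be kept on target, and how well.

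We answer both for the minimax criterion. Assume that the readings have conditional second moment at most 1 and that $|R_t(x)|\le\omega(|x-\theta_t|)$, with $\omega$ concave. Let $d(\varepsilon)$ be the sequential fat-shattering dimension of $T$. Theorem 3.7 states that the least achievable average of $|R_t(X_t)|$ over $n$ steps has the order of $\omega(\varepsilon)$, where $\varepsilon$ solves
$$d(\varepsilon)\approx n\,\omega(\varepsilon)^2 .$$
The constants do not depend on $T$, $\omega$ or $n$. The class need not be convex, or have regularly growing entropy. The $R_t$ need not be monotone, and they may be arbitrarily flat.

For $\omega(u)=\min(u,1)$ the order is $n^{-\alpha/(2\alpha+1)}$ on a Hölder ball of any exponent $\alpha\in(0,1]$. It is $(k\log n/n)^{1/2}$ on the linear unit ball of dimension $k\le n^{1/3}$. On an infinite-dimensional ball it is $n^{-1/4}$, and there Ruppert's recursion is optimal.

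The closest recent work concerns contextual search; see Liu, Paes Leme and Schneider (2021), Paes Leme, Podimata and Schneider (2022), Cosson et al. (2026) and Sakaue (2026). In those search models the sign of $X_t-\theta_t$ is reported exactly, or is flipped at a fixed rate, or is subject to a budget of corruptions. Here the signal fades near the root, in an unknown and changing way. Online linear optimization, of which Ruppert's recursion is an instance, does apply to our model. However, it bounds $\sum R_t(X_t)(X_t-\theta_t)$ by a quantity of order at least $n^{1/2}$, which for Lipschitz $\omega$ yields at best the rate $n^{-1/4}$. Equations like the one above are familiar from estimation under entropy conditions (Yang and Barron (1999)), and Rakhlin and Sridharan (2014) found the rates of online regression for polynomial sequential entropy. We know of no earlier determination of the cost in Ruppert's model.

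Several tools are borrowed. Predictors that correct themselves a bounded number of times come from Littlestone (1988), Ben-David, Pál and Shalev-Shwartz (2009), and Rakhlin, Sridharan and Tewari (2015). Correcting at random times is due to Alon et al. (2021); see also Block, Dagan and Rakhlin (2021) and Shao and Tao (2026). Gaillard and Gerchinovitz (2015) chained exponential weights. Placing $X_t$ where weighted bets cancel is the idea behind Horstein (1963), Vovk, Takemura and Shafer (2005), and the density updates of Paes Leme et al. Our treatment of heavy tails follows Catoni (2012).

The difficulty is that we must bet on the *sign* of $X_t-\theta_t$. This sign is unstable near the root, which is where a good procedure spends its time, so ordinary chaining increments need not be small. Lemma 3.4 overcomes this by a chain whose tolerance *increases* as it is refined.

Section 3 proves the minimax theorem, also for vector controls, and an adaptive almost sure version. Section 4 treats minimization. The procedures of those sections are explicit but not computationally practical, so Section 5 gives a recursion for linear classes.

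## 2. Notation and assumptions.

**2.1 NOTATION.** The control takes values in $\mathbb R^m$; the main case is $m=1$. We write $|x|$ for the Euclidean norm and $x^{(l)}$ for the $l$th coordinate. The letter $C$ denotes constants depending only on $m$, not always the same.

Let $S$ be a set and $T$ a nonempty class of functions from $S$ to $\mathbb R^m$. Let $\omega:[0,\infty)\to[0,1]$ be continuous, nondecreasing and concave, and vanish only at 0. Concavity gives
$$\omega(a)\min(1,u/a)\le\omega(u)\qquad(a>0,\ u\ge0).\tag{1}$$
Equations are numbered within items, so that this one is cited elsewhere as (2.1.1).

**2.2 ASSUMPTION.** (i) An element $f\in T$ and a sequence $s_1,s_2,\dots$ in $S$ are fixed, and $\theta_t=f(s_t)$. A *procedure* chooses $X_t$ from $s_1,\dots,s_t$, the earlier observations and, if desired, independent randomization. For each sequence $\{s_t\}$ the choice is measurable. The $\sigma$-algebra $\mathcal F_t$ describes the past up to and including $X_t$.

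(ii) The observation $Y_t$ is $\mathcal F_{t+1}$-measurable, and
$$E^{\mathcal F_t}Y_t=r_t=R_t(X_t),\qquad E^{\mathcal F_t}|Y_t|^2\le1,\tag{1}$$
where the $R_t$ are Borel functions satisfying
$$\langle R_t(x),x-\theta_t\rangle\ge0,\qquad |R_t(x)|\le\omega(|x-\theta_t|).\tag{2}$$

**2.3 DEFINITION.** The *cost* at time $t$ is
$$c_t=\langle r_t,X_t-\theta_t\rangle/|X_t-\theta_t|,$$
with $c_t=0$ if $X_t=\theta_t$. For $m=1$, Assumption 2.2 gives $c_t=|R_t(X_t)|$. The *minimax cost* is
$$\mathcal C_n=\inf\,\sup\,E\,n^{-1}\textstyle\sum_{t\le n}c_t.$$
The infimum is over procedures, which may use $T$, $\omega$ and $n$. The supremum is over all $f$, $\{s_t\}$, $\{R_t\}$ and laws of the observations allowed by Assumption 2.2.

**2.4 DEFINITION.** A *tree of depth $D$* assigns a triple $(s,l,w)\in S\times\{1,\dots,m\}\times\mathbb R$ to each string of fewer than $D$ signs. A class $V\subset T$ *shatters* the tree at scale $\varepsilon$ if for each $\sigma\in\{-1,1\}^D$ there is $f_\sigma\in V$ with
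$$\sigma_i\big(f_\sigma^{(l_i)}(s_i)-w_i\big)\ge\varepsilon\qquad(1\le i\le D),$$
where $(s_i,l_i,w_i)$ is the triple assigned to $(\sigma_1,\dots,\sigma_{i-1})$.

Let $d(V,\varepsilon)$ be the supremum of the depths of shattered trees, with $d(\emptyset,\varepsilon)=-1$, and write $d(\varepsilon)=d(T,\varepsilon)$. For $m=1$ this is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari (2015), at their scale $2\varepsilon$. With $\sup\emptyset=0$, put
$$\delta_n=\delta_n(T)=\sup\{\omega(\varepsilon):\varepsilon>0,\ d(\varepsilon)\ge n\,\omega(\varepsilon)^2\}.$$

**2.5 REMARK.** The bound 1 in (2.2.1) can replace any other constant by rescaling. Ruppert bounds the variance instead, allows linear growth and jumps of $R_t$, and requires $|R_t|$ to stay away from 0 away from the root. We exclude a jump at the root, where a small response could not be expected, and we impose no lower bound on $|R_t|$.

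## 3. General results.

The first lemma supplies our lower bounds, here and in Section 4.

**3.1 LEMMA.** *Let $1\le D\le n$, and divide the first $D\lfloor n/D\rfloor$ times into $D$ consecutive blocks of equal length. For each $\sigma\in\{-1,1\}^D$ consider a process with the following properties.*

*(a) Throughout block $i$ the value $s_t$ is determined by $\sigma_1,\dots,\sigma_{i-1}$, and $\sigma_i(\theta_t^{(l_i)}-w_i)\ge\varepsilon$ for some $l_i,w_i$ determined by the same signs.*

*(b) At each time the conditional law of the observations has Kullback–Leibler divergence at most $D/(8n)$ from a reference law. The latter may depend on the points of observation, but not on $\sigma$.*

*Then for every procedure there is a $\sigma$ for which*
$$E\,\#\{t\le n:|X_t-\theta_t|\ge\varepsilon\}\ge n/16.$$

PROOF. Take $\sigma$ uniformly distributed. Let $P$ be the joint law of $\sigma$ and the run during the $D$ blocks. Let $P^0$ be the law obtained when the observations are drawn from the reference laws instead. By the chain rule, the divergence of $P$ from $P^0$ is at most $D/8$.

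Put $\tau_i=1$ if $X_t^{(l_i)}\ge w_i$ at half or more of the times in block $i$, and $\tau_i=-1$ otherwise. Under $P^0$, $\sigma_i$ is independent of $(\sigma_1,\dots,\sigma_{i-1},\tau_1,\dots,\tau_i)$. Hence
$$E^0\exp\big(\tfrac12\textstyle\sum\sigma_i\tau_i\big)=(\cosh\tfrac12)^D\le\exp(D/8).$$
The variational inequality for the divergence gives $\frac12E\sum\sigma_i\tau_i\le D/8+D/8$. Thus the expected number of blocks with $\tau_i\ne\sigma_i$ is at least $D/4$. In each such block $|X_t-\theta_t|\ge\varepsilon$ at least half the time. Finally, $D\lfloor n/D\rfloor\ge n/2$. ∎

**3.2 LEMMA.** *Suppose $d(\varepsilon)<\infty$. For each nonempty $V\subset T$ and each $s\in S$ there is $g=g(V,s)\in\mathbb R^m$ such that all $2m$ sets*
$$\{f\in V:\ \pm(f^{(l)}(s)-g^{(l)})\ge2\varepsilon\}\tag{1}$$
*have dimension less than $d(V,\varepsilon)$ at scale $\varepsilon$.*

PROOF. Fix $l$. The values $f^{(l)}(s)$, $f\in V$, are bounded. Otherwise infinitely many of them would be $2\varepsilon$ apart, and bisection would give shattered trees of every depth.

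Let $a$ be the supremum of the $y$ for which $\{f\in V:f^{(l)}(s)\ge y\}$ has dimension $d(V,\varepsilon)$. It is finite. Put $g^{(l)}=a-\varepsilon$. The set where $f^{(l)}(s)\ge a+\varepsilon$ has smaller dimension, and the set where $f^{(l)}(s)\ge a-\varepsilon$ has full dimension. If the set where $f^{(l)}(s)\le a-3\varepsilon$ also had full dimension, we could join two trees at the root $(s,l,a-2\varepsilon)$ and exceed $d(V,\varepsilon)$. ∎

**3.3 CONSTRUCTION.** Until Theorem 3.7, fix $n$ and $\varepsilon$, write $\delta=\omega(\varepsilon)$, and suppose that
$$d(\varepsilon)\le n\delta^2.\tag{1}$$

A *code* is a sequence $e=(e_1,\dots,e_n)$, each term of which is 0 or one of the $2m$ pairs $(l,\pm)$. A code determines predictions as follows. Start with $V_1=T$ and put $g_t(e)=g(V_t,s_t)$. If $e_t=(l,\pm)$ and the corresponding set (3.2.1), formed from $V_t$ and $s_t$, is nonempty, let it be $V_{t+1}$. Otherwise let $V_{t+1}=V_t$. Thus $g_t(e)$ is known to the experimenter at time $t$.

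Let $\pi$ be the law under which the $e_t$ are independent and each nonzero symbol has probability $\delta^2/(4m)$. Let $J$ be the largest integer with $2^J\delta\le1$, and put $\rho=2\varepsilon m^{1/2}$. For a list of codes $\mathbf e=(e^0,\dots,e^J)$ define $G_t^0=g_t(e^0)$ and, for $1\le j\le J$,
$$G_t^j=\begin{cases}G_t^{j-1}&\text{if }|G_t^{j-1}-g_t(e^j)|\le2j\rho,\\ g_t(e^j)&\text{otherwise.}\end{cases}$$

**3.4 LEMMA.** *For each $f\in T$ and $s_1,\dots,s_n$ there are laws $Q_0,\dots,Q_J$ on the codes, with product $Q$, such that*
$$Q_j(e)\le\pi(e)\exp\{C(j+1)n\delta^2\},\tag{1}$$
$$\int\#\{t\le n:G_t^j\ne G_t^{j-1}\}\,dQ\le5n4^{-j}\qquad(j\ge1),\tag{2}$$
$$\int\sum_{t\le n}\omega(|G_t^J-\theta_t|)\,dQ\le Cn\delta.\tag{3}$$

PROOF. Say that $e$ *misses* at $t$ if $\pm(\theta_t^{(l)}-g_t^{(l)}(e))\ge2\varepsilon$ for some pair $(l,\pm)$. If it does not miss, then $|g_t(e)-\theta_t|<\rho$.

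Under $Q_j$ the code is generated in order of time. At a miss, with probability $4^j\delta^2$, let $e_t$ be the first pair that witnesses the miss. In all other cases let $e_t=0$. Then $f\in V_t$ for all $t$, and by Lemma 3.2 each nonzero symbol lowers the dimension of $V_t$. There are therefore at most $d(\varepsilon)\le n\delta^2$ nonzero symbols. It follows that
$$Q_j(e)/\pi(e)\le(m4^{j+1})^{n\delta^2}(1-\delta^2/2)^{-n},$$
which proves (1). The expected number of nonzero symbols is $4^j\delta^2$ times the expected number of misses, so
$$\int\#\{t\le n:e\text{ misses at }t\}\,dQ_j\le n4^{-j}.\tag{4}$$

By construction $|G_t^j-g_t(e^j)|\le2j\rho$ always. If neither $e^{j-1}$ nor $e^j$ misses at $t$, then
$$|G_t^{j-1}-g_t(e^j)|\le2(j-1)\rho+2\rho=2j\rho,$$
and so $G_t^j=G_t^{j-1}$. With (4) this proves (2).

Suppose that $e^J$ does not miss at $t$, and let $j$ be the least index such that none of $e^j,\dots,e^J$ misses at $t$. Then $G_t^J=G_t^j$, so $|G_t^J-\theta_t|\le(2j+1)\rho$. By (2.1.1),
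$$\omega(|G_t^J-\theta_t|)\le2m^{1/2}(2j+1)\delta.$$
Moreover, if $j\ge1$ then $e^{j-1}$ misses at $t$. When $e^J$ misses we use $\omega\le1$. By (4), the left side of (3) is at most
$$2m^{1/2}n\delta\Big(1+\sum_{j\ge1}(2j+1)4^{1-j}\Big)+n4^{-J}.$$
Since $4^{-J}<4\delta^2\le4\delta$, (3) follows. ∎

**3.5 CONSTRUCTION.** Let $\psi(u)=u/\max(|u|,\varepsilon)$. For each list $\mathbf e$ define
$$v_t^0(x)=\tfrac14\delta\,\psi(x-G_t^0),\qquad v_t^j(x)=2^{j-2}\delta\,\{\psi(x-G_t^j)-\psi(x-G_t^{j-1})\}\quad(1\le j\le J).$$
Then $|v_t^j|\le\frac12$, and with $\alpha_j=2^{-j-1}$,
$$\textstyle\sum_j\alpha_jv_t^j(x)=\tfrac18\delta\,\psi(x-G_t^J).\tag{1}$$

For $|v|\le\frac12$ put
$$F(v,y)=1+\langle v,y\rangle+\langle v,y\rangle^2-|v|^2,$$
which is at least $\frac12$. Let $\Pi$ be the product of $J+1$ copies of $\pi$, and define
$$W_t^j=\prod_{i<t}F(v_i^j(X_i),Y_i),\qquad Z_t^j=\int W_t^j\,d\Pi,\qquad Z_t=\prod_{j=0}^J(Z_t^j)^{\alpha_j},$$
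$$H_t(x)=\sum_{j=0}^J\frac{\alpha_j}{Z_t^j}\int W_t^j\,v_t^j(x)\,d\Pi .$$
All the integrals are finite sums. The function $H_t$ is known before $X_t$ is chosen. It is continuous, $|H_t|\le\frac12$, and
$$H_t(x)-\tfrac18\delta\,x/|x|\to0\quad\text{as }|x|\to\infty.\tag{2}$$
Thus $\langle H_t(x),x\rangle>0$ on a large sphere, and by Brouwer's theorem $H_t$ has a zero. The *balancing procedure* takes for $X_t$ the lexicographically least point of the compact set of zeros. This is a measurable choice.

**3.6 LEMMA.** *Suppose only that $E^{\mathcal F_t}|Y_t|^2\le1$, and put $r_t=E^{\mathcal F_t}Y_t$. For any procedure,*
$$E^{\mathcal F_t}Z_{t+1}\le Z_t\{1+\langle r_t,H_t(X_t)\rangle\}.\tag{1}$$
*Suppose also that $\theta_t=f(s_t)$ with $f\in T$, and that*
$$|r_t|\le\omega(\max(\varepsilon,|X_t-\theta_t|)).\tag{2}$$
*Then there is a positive random variable $\Xi$ with $E\,\Xi\le1$ such that*
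$$\tfrac18\delta\textstyle\sum_{t\le n}c_t\le Cn\delta^2+\log Z_{n+1}+\log\Xi.\tag{3}$$
*For the balancing procedure, moreover,*
$$E\exp\big(\tfrac1{16}\delta\textstyle\sum_{t\le n}c_t\big)\le\exp(Cn\delta^2).\tag{4}$$

PROOF. Let $v$ be $\mathcal F_t$-measurable with $|v|\le\frac12$, and put $u=\langle v,Y_t\rangle$. Since $E^{\mathcal F_t}u^2\le|v|^2$,
$$E^{\mathcal F_t}F(v,Y_t)\le1+\langle v,r_t\rangle.\tag{5}$$
Since $1+u+u^2\ge\frac34$, we have $F\ge(1+u+u^2)(1-\frac43|v|^2)$. Also $(1+u+u^2)(1-u+u^2)\ge1$. Hence $1/F\le(1-u+u^2)(1+2|v|^2)$, and
$$E^{\mathcal F_t}F(v,Y_t)^{-1}\le\exp\{-\langle v,r_t\rangle+3|v|^2\}.\tag{6}$$

Because $\sum\alpha_j<1$, the inequality of arithmetic and geometric means gives
$$Z_{t+1}/Z_t\le1+\textstyle\sum_j\alpha_j(Z_{t+1}^j/Z_t^j-1).$$
Now (1) follows from (5).

To prove (3), write $v_t^j$ for $v_t^j(X_t)$, and define for each $\mathbf e$
$$M^j=(W_{n+1}^j)^{-1}\exp\sum_{t\le n}\{\langle v_t^j,r_t\rangle-3|v_t^j|^2\}.$$
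By (6), $EM^j\le1$. With the nonrandom law $Q$ of Lemma 3.4, put
$$\Xi=\exp\Big(\sum_j\alpha_j\int\log M^j\,dQ\Big).$$
Jensen's inequality gives $E\,\Xi\le1$.

The quantity $W_{n+1}^j$ depends on $\mathbf e$ only through $e^0,\dots,e^j$. Therefore (3.4.1) and Jensen's inequality give
$$\log Z_{n+1}^j\ge-C(j+1)^2n\delta^2+\int\log W_{n+1}^j\,dQ.$$
By (3.4.2), $\int\sum_t|v_t^j|^2dQ\le\frac54n\delta^2$ for $j\ge1$, and the same bound is immediate for $j=0$. Multiply by $\alpha_j$, sum over $j$, and use (3.5.1). Since $\sum\alpha_j(j+1)^2<\infty$, the result is
$$\log Z_{n+1}+\log\Xi\ge\tfrac18\delta\int\sum_{t\le n}\langle r_t,\psi(X_t-G_t^J)\rangle\,dQ-Cn\delta^2.\tag{7}$$

It remains to compare the summands with $c_t$. Put $a=\max(\varepsilon,|X_t-\theta_t|)$. If $|X_t-\theta_t|\ge\varepsilon$, then $\langle r_t,\psi(X_t-\theta_t)\rangle=c_t$. Otherwise these two numbers differ by at most $|r_t|\le\delta$. Next, for any $G$,
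$$|\psi(X_t-\theta_t)-\psi(X_t-G)|\le2\min(1,|G-\theta_t|/a).$$
Indeed, with $b=\max(\varepsilon,|X_t-G|)$, the difference equals $(G-\theta_t)/a+\psi(X_t-G)(b-a)/a$, and $|b-a|\le|G-\theta_t|$. By (2) and (2.1.1), therefore,
$$\langle r_t,\psi(X_t-G)\rangle\ge c_t-\delta-2\omega(|G-\theta_t|).$$
Substituting this in (7) and using (3.4.3) proves (3).

For the balancing procedure, (1) gives $EZ_{n+1}\le Z_1=1$. Thus $E(Z_{n+1}\Xi)^{1/2}\le1$ by the Schwarz inequality, and (4) follows from (3). ∎

**3.7 THEOREM.** *Under Assumption 2.2, for every $T$, $\omega$ and $n$,*
$$\frac{\delta_n}{48\,m^{1/2}}\le\mathcal C_n\le C\delta_n,$$
*where $C$ depends only on $m$. The lower bound holds even if the errors are normal and $R_t(x)=R(x-\theta_t)$ for one known monotone function $R$, chosen according to $T$, $\omega$ and $n$.*

PROOF. If $\delta_n=\sup\omega$, the upper bound is trivial. Otherwise there are $\varepsilon$ for which $\delta=\omega(\varepsilon)$ exceeds $\delta_n$ by as little as we please. Each of them satisfies (3.3.1). Jensen's inequality applied to (3.6.4) gives $\mathcal C_n\le C\delta$, and the upper bound follows.

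For the lower bound, take any $\varepsilon$ with $d(\varepsilon)\ge n\delta^2$, where $\delta=\omega(\varepsilon)$. The integer $D=\lceil n\delta^2\rceil$ is at most $\min(n,d(\varepsilon))$, so there is a shattered tree of depth $D$. For $\sigma\in\{-1,1\}^D$ let $f=f_\sigma$. Throughout block $i$ of Lemma 3.1, present the point of $S$ assigned to $(\sigma_1,\dots,\sigma_{i-1})$, and continue arbitrarily after the last block. Let
$$R_t(x)=\gamma\,\psi(x-\theta_t),\qquad\gamma=\delta/(3m^{1/2}),$$
and add independent normal errors with covariance matrix $I/(2m)$. Assumption 2.2 holds, by (2.1.1).

Take the law of the error as the reference law. The divergence at each time is at most $m\gamma^2=\delta^2/9\le D/(8n)$. Since $c_t=\gamma$ whenever $|X_t-\theta_t|\ge\varepsilon$, Lemma 3.1 gives $\mathcal C_n\ge\gamma/16$. Taking the supremum over $\varepsilon$ finishes the proof. ∎

**3.8 REMARKS.** It follows that $\mathcal C_n\to0$ if and only if $d(\varepsilon)<\infty$ for all $\varepsilon>0$. The upper bound uses $R_t$ only through $r_t$, so it remains true if $R_t$ is chosen in response to the past. In the worst case, then, complete ignorance of a changing regression function costs only a constant factor more than knowledge of its shape.

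Ruppert's classes are countable unions of balls, and his conclusions hold with probability one. The next theorem has both features.

**3.9 THEOREM.** *Let $T$ be the union of nonempty classes $T_1,T_2,\dots$. There is one procedure with the following property. Whenever Assumption 2.2 holds, with probability one there is an $n_0$ such that*
$$\frac1n\sum_{t\le n}c_t\le C\Big\{\delta_n(T_\nu)+\Big(\frac{\log(\nu\log n)}{n}\Big)^{1/2}\Big\}$$
*for all $n\ge n_0$ and all $\nu$ with $f\in T_\nu$.*

PROOF. For $i,\nu\ge1$ put
$$N=2^i,\qquad p_{i\nu}=(2i\nu)^{-2},\qquad\delta_{i\nu}=2\delta_N(T_\nu)+\{N^{-1}\log(2i\nu)\}^{1/2}.$$
Discard the pairs with $\delta_{i\nu}\ge\sup\omega$. For each remaining pair choose $\varepsilon$ with $\omega(\varepsilon)=\delta_{i\nu}$. Then (3.3.1) holds for the class $T_\nu$ and the horizon $N$. Let $Z_t^{i\nu}$ and $H_t^{i\nu}$ be given by Construction 3.5. For $t>N$ put $H_t^{i\nu}=0$ and $Z_{t+1}^{i\nu}=Z_t^{i\nu}$. Define
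$$\bar Z_t=\sum p_{i\nu}Z_t^{i\nu},\qquad\bar H_t(x)=\sum p_{i\nu}Z_t^{i\nu}H_t^{i\nu}(x).$$

Every $Z_t^{i\nu}$ is at most $\prod_{u<t}(1+|Y_u|+|Y_u|^2)$, so these series converge uniformly. By (3.5.2) and dominated convergence, either $\bar H_t$ is identically 0 or $\langle\bar H_t(x),x\rangle>0$ for all large $|x|$. Take $X_t=0$ in the first case, and the least zero of $\bar H_t$ in the second.

By (3.6.1), $\bar Z_t$ is a nonnegative supermartingale, so it is bounded with probability one. The sum $\sum p_{i\nu}\Xi^{i\nu}$, over the remaining pairs with $f\in T_\nu$, has finite expectation. Hence there is a finite random $K$ such that, for all these pairs,
$$\log Z_{N+1}^{i\nu}+\log\Xi^{i\nu}\le K+4\log(2i\nu).$$
Now $N\delta_{i\nu}^2\ge\log(2i\nu)$, which exceeds $K$ for all large $i$, uniformly in $\nu$. For such $i$, (3.6.3) gives
$$\textstyle\sum_{t\le N}c_t\le CN\delta_{i\nu}.$$
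This inequality is trivial for the discarded pairs. Given $n$, apply it with $N/2<n\le N$, and use $c_t\ge0$ and $\delta_N(T_\nu)\le\delta_n(T_\nu)$. ∎

**3.10 EXAMPLES.** Let $m=1$ and $\omega(u)=\min(u,1)$, so that $\delta_n=\sup\{\varepsilon\le1:d(\varepsilon)\ge n\varepsilon^2\}$. The functions $f_\sigma$ of a shattered tree are $2\varepsilon$ apart in the supremum norm. Thus $d(\varepsilon)$ is at most the binary logarithm of the corresponding packing number.

(a) Let $T$ consist of the functions on $[0,1]$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^\alpha$, where $0<\alpha\le1$. The logarithm of the packing number is $O(\varepsilon^{-1/\alpha})$ (Kolmogorov and Tikhomirov (1959)). Conversely, arbitrary values $\pm\varepsilon$ can be interpolated at points $(2\varepsilon)^{1/\alpha}$ apart. Hence
$$\mathcal C_n\asymp n^{-\alpha/(2\alpha+1)},$$
with constants depending on $\alpha$. By Theorem 3.9, one procedure attains this order almost surely for every rational $\alpha$ and every Hölder constant, without knowing either. If $|R_t(x)|\ge\kappa\min(1,|x-\theta_t|)$ for some $\kappa>0$, the same upper rate holds for the average of $\min(1,|X_t-\theta_t|)$.

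(b) Let $T$ consist of the absolutely continuous functions on $[0,\pi]$ with $|f|\le1$ and $\int f'^2\le1$. This is a ball of the class in Ruppert's Theorem 3.9. Its entropy in the supremum norm is $O(1/\varepsilon)$ (Birman and Solomjak (1967)), and it contains a Lipschitz ball. Hence $\mathcal C_n\asymp n^{-1/3}$.

(c) Let $S$ be the unit ball of $\mathbb R^k$, and let $T=\{\langle\beta,\cdot\rangle:|\beta|\le1\}$. Bisection of each coordinate within $[-k^{-1/2},k^{-1/2}]$, and a comparison of volumes, give
$$k\lfloor\log_2(1+\varepsilon^{-1}k^{-1/2})\rfloor\le d(\varepsilon)\le k\log_2(1+\varepsilon^{-1}).$$
Hence $\mathcal C_n\asymp(k\log n/n)^{1/2}$ for $n\ge\max(2,k^3)$, with absolute constants. The logarithm is thus unavoidable, as it is in the noisy binary search of Karp and Kleinberg (2007).

(d) Replace $\mathbb R^k$ in (c) by an infinite-dimensional inner product space. Averaging the inequalities of Definition 2.4 over $\sigma$ gives $D\varepsilon\le E|\sum\sigma_is_i|\le D^{1/2}$. Orthonormal points attain this bound. So $d(\varepsilon)=\lfloor\varepsilon^{-2}\rfloor$ and $\mathcal C_n\asymp n^{-1/4}$.

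Consider here Ruppert's recursion with $\beta_1=0$, $X_t=\langle\beta_t,s_t\rangle$ and $\beta_{t+1}=\beta_t-n^{-1/2}Y_ts_t$. Expanding $E|\beta_{t+1}-\beta|^2$ and summing gives
$$\textstyle\sum Er_t^2\le\sum Er_t(X_t-\theta_t)\le n^{1/2}.$$
Its average cost is therefore at most $n^{-1/4}$, which is the optimal order.

## 4. The Kiefer–Wolfowitz problem.

Now $\theta_t$ is the minimizer of a function $M_t$, and only values of $M_t$ can be observed.

**4.1 ASSUMPTION.** Assumption 2.2(i) holds. Each $M_t:\mathbb R^m\to\mathbb R$ has a gradient that is bounded by 1 and Lipschitz with constant 1. For some $\kappa>0$ and all $x$ and $t$,
$$\langle\nabla M_t(x),x-\theta_t\rangle\ge\kappa\,|x-\theta_t|\min(1,|x-\theta_t|).$$
At time $t$ the experimenter chooses $X_t$ and $h_t>0$, and observes $M_t$ at the $2m$ points obtained by changing one coordinate of $X_t$ by $\pm h_t$. Each error has conditional mean 0 and conditional variance at most 1. Write $\ell_t=\min(1,|X_t-\theta_t|)$.

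**4.2 THEOREM.** *Let Assumption 4.1 hold.*

*(i) If $0<h\le1$ and $d(h)\le nh^4$, there is a procedure with $E\,n^{-1}\sum_{t\le n}\ell_t\le Ch/\kappa$.*

*(ii) Suppose that $T$ is the union of an increasing sequence of classes $T_\nu$, with $d(T_\nu,\varepsilon)<\infty$ for all $\nu$ and $\varepsilon$. Then one procedure gives $n^{-1}\sum_{t\le n}\ell_t\to0$ with probability one.*

PROOF. Take $h_t=h$. Let $Y_t^{(l)}$ be the difference of the two observations in direction $l$, divided by $4m^{1/2}$. Then $E^{\mathcal F_t}|Y_t|^2\le1$, and
$$r_t=\frac h{2m^{1/2}}\{\nabla M_t(X_t)+b_t\},\qquad|b_t|\le\tfrac12m^{1/2}h.$$
The assumption implies $\nabla M_t(\theta_t)=0$, and so $|\nabla M_t(X_t)|\le\ell_t$. Thus (3.6.2) holds with $\omega(u)=h\min(u,1)$, $\varepsilon=h$ and $\delta=h^2$. The hypothesis of (i) is then (3.3.1). Also
$$c_t\ge\frac{\kappa h}{2m^{1/2}}\,\ell_t-\frac{h^2}4.$$
Use the balancing procedure. From (3.6.4), Jensen's inequality gives (i), and Markov's inequality gives
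$$P\big(n^{-1}\textstyle\sum_{t\le n}\ell_t>Ch/\kappa\big)\le\exp(-nh^4).\tag{1}$$

For (ii), divide time into blocks of lengths $2^i$. Choose $\nu=\nu(i)\to\infty$ so slowly that
$$\max\{i,\ d(T_\nu,1/\nu)\}\le2^i\nu^{-4}$$
for all large $i$. In block $i$ start the procedure of (i) afresh, for the class $T_\nu$ and with $h=1/\nu$. Eventually $f\in T_{\nu(i)}$, and the bound in (1) is at most $\exp(-i)$. By the Borel–Cantelli lemma the block averages of $\ell_t$ tend to 0. Since the lengths double, so do the Cesàro means. ∎

**4.3 EXAMPLE.** For the Hölder ball of Example 3.10(a), part (i) gives the rate $n^{-\alpha/(4\alpha+1)}$. When $\kappa\le\frac14$ this rate cannot be improved.

To see this, put $h=\frac14n^{-\alpha/(4\alpha+1)}$ and $D=\lceil18nh^4\rceil$. Then $D\le\min(n,(2h)^{-1/\alpha})$, so $T$ realizes all the patterns $\sigma_ih$ at $D$ fixed points. Present the $i$th point in block $i$. Let $M_0'(x)=\frac12\max(-1,\min(1,x))$ and $\varphi(u)=\min(1,(2-|u|/2)^+)$, and in block $i$ use
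$$M_t(x)=M_0(x)-\tfrac12\sigma_ih^2\int_0^{x/h}\varphi(u)\,du.$$
Then $M_t'(\sigma_ih)=0$. On $[-1,1]$ we have $\frac14\le M_t''\le\frac34$ almost everywhere, and outside this interval $M_t'=\pm\frac12$. Thus Assumption 4.1 holds.

Also $|M_t-M_0|\le\frac32h^2$. With independent standard normal errors and $M_0$ as reference, the divergence at each time is at most $\frac94h^4\le D/(8n)$. By Lemma 3.1, every procedure has $E\,n^{-1}\sum\ell_t\ge h/16$ for some $\sigma$.

## 5. A recursion for finite dimensional linear classes.

**5.1 FOREWORD.** We return to Example 3.10(c). Write $U_t$ for $s_t$, so that $\theta_t=\langle\beta,U_t\rangle$ with $\beta$ and $U_t$ in the unit ball of $\mathbb R^k$. If the $R_t$ are monotone, the weights of Section 3 can be replaced by a normal density. We perturb the control at random and use the response to adjust both the mean and the covariance. Similar devices are used by Lattimore and György (2023) for bandit convex optimization and by Cosson et al. (2026) for noiseless contextual search.

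**5.2 CONSTRUCTION.** Let $n\ge3$, and put
$$L=\log n,\quad B=25(kL)^{1/2},\quad A=(k/L)^{1/2},\quad\eta=(k/n)^{1/2},\quad\lambda=(4BL)^{-1}.$$
Start with $b_1=0$ and $P_1=I$. At time $t$ let $w_t=\langle U_t,P_tU_t\rangle^{1/2}$.

If $w_t\le1/n$, use $X_t=\langle b_t,U_t\rangle$ and leave $b_t$ and $P_t$ unchanged. Otherwise draw $\xi_t$ from the density $(2\lambda)^{-1}\exp(-|\xi|/\lambda)$ and use
$$X_t=\langle b_t,U_t\rangle+w_t\xi_t.$$
If $|\xi_t|\le1/(4B)$, let $y_t$ be the point of $[-A,A]$ nearest to $\eta Y_t$. If not, let $y_t=0$. With $a_t=2y_t\xi_t$, which lies in $[-\frac12,\frac12]$, set
$$b_{t+1}=b_t-\frac{y_t(1-\xi_t^2)}{1+a_t}\,\frac{P_tU_t}{w_t},\qquad P_{t+1}=P_t-\frac{a_t}{1+a_t}\,\frac{P_tU_tU_t^TP_t}{w_t^2}.$$
Each step requires $O(k^2)$ arithmetic operations.

**5.3 THEOREM.** *Let Assumption 2.2 hold with $m=1$, $\omega(u)=\min(u,1)$ and the class of Example 3.10(c). Suppose that every $R_t$ is nondecreasing. Then Construction 5.2 gives*
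$$E\,n^{-1}\textstyle\sum_{t\le n}|R_t(X_t)|\le Ck\,n^{-1/2}(\log n)^{5/2}.$$
*For $n\ge k^3$ this is within a factor $Ck^{1/2}(\log n)^2$ of the minimax cost.*

PROOF. Call $t$ *active* if $w_t>1/n$. Let $p_t$ be the normal density with mean $b_t$ and covariance $P_t$. At an active time, $z=\langle\,\cdot-b_t,U_t\rangle/w_t$ is standard normal under $p_t$. Put
$$q_t(z)=(\xi_t-z)(1+\xi_tz)=\xi_t-(1-\xi_t^2)z-\xi_tz^2.$$
Completing the square shows that $p_{t+1}$ is proportional to $p_t\exp\{y_tq_t(z)\}$. The logarithm of the integral of this product is
$$\tfrac12a_t-\tfrac12\log(1+a_t)+\frac{y_t^2(1-\xi_t^2)^2}{2(1+a_t)}\le\tfrac12a_t^2+y_t^2\le2y_t^2.$$
Let $z_t$ be the value of $z$ at $\beta$. Put $D_t=-y_tq_t(z_t)+2y_t^2$ at active times and $D_t=0$ at the others. Then
$$\log p_t(\beta)-\log p_{t+1}(\beta)\le D_t.$$

At active times $P_{t+1}^{-1}=P_t^{-1}+a_tU_tU_t^T/w_t^2$. So the eigenvalues of $P_t^{-1}$ are at most $1+n^3\le n^4$. With $N_t^2=\langle\beta-b_t,P_t^{-1}(\beta-b_t)\rangle$, it follows that
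$$N_t^2\le1+4kL+2\textstyle\sum_{i<t}D_i\qquad(t\le n+1).\tag{1}$$

Let $\tau$ be the first $t$ with $N_t>B$. Consider an active $t<\tau$, and let $E_t$ denote expectation given the past before $\xi_t$ is drawn. We have $|z_t|\le N_t\le B$, and $r_t$ has the sign of $\xi_t-z_t$. Thus on the event $\{|\xi_t|\le1/(4B)\}$, whose probability is $1-1/n$,
$$|q_t(z_t)|\le2B,\qquad r_tq_t(z_t)\ge\tfrac34|r_t|\,|\xi_t-z_t|.$$
On this event $|E^{\mathcal F_t}y_t-\eta r_t|\le\eta^2/A$. Therefore
$$E_tD_t\le-\eta\Gamma_t+2B\eta^2/A+2\eta^2\le-\eta\Gamma_t+52kL/n,\tag{2}$$
where
$$\Gamma_t=E_t[r_tq_t(z_t);\ |\xi_t|\le1/(4B)]\ge0.$$

By monotonicity, $|r_t|$ does not decrease as $\xi_t$ moves away from $z_t$. A shift by $\lambda$ changes the density of $\xi_t$ by a factor less than 3. Shifting outward on each side of $z_t$, we obtain $E_t[|r_t|;|\xi_t-z_t|\ge\lambda]\ge\frac13E_t|r_t|$. Since $|r_t|\le1$,
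$$\Gamma_t\ge\tfrac34\lambda\big(\tfrac13E_t|r_t|-1/n\big).\tag{3}$$

Next we show that $\tau\le n$ is unlikely. For active $t<\tau$ we have $|D_t|\le4B|y_t|\le100k$, and so $E_tD_t^2\le16B^2\eta^2=10^4k^2L/n$. By (2) and the inequality $\exp x\le1+x+x^2$ for $|x|\le1$,
$$E_t\exp\{D_t/(100k)\}\le\exp(2L/n).$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-1/n$ all the sums $\sum_{i<\min(t,\tau)}D_i$, $t\le n+1$, are less than $300kL$. In that case (1) gives $N_t^2\le605kL<B^2$ for $t\le\min(\tau,n+1)$. Hence $P(\tau\le n)\le1/n$.

By (1), the sum of the $D_t$ over $t<\min(\tau,n+1)$ is at least $-3kL$. So (2) gives $\eta E\sum\Gamma_t\le55kL$, the sum being over the active times in this range. By (3), these times contribute at most
$$C\lambda^{-1}kL/\eta+3\le Ckn^{1/2}L^{5/2}$$
to $E\sum|r_t|$. An inactive time before $\tau$ contributes at most $w_tN_t\le B/n$. The times from $\tau$ onward contribute at most $nP(\tau\le n)\le1$. This proves the bound. The last assertion follows from Example 3.10(c), because the lower bound in Theorem 3.7 uses monotone functions. ∎

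We do not know whether the factor $k^{1/2}$, or the assumption of monotonicity, can be removed by a procedure that runs in polynomial time.

**5.4 EXAMPLE.** Gains fixed in advance cannot achieve this rate, even if $k=1$ and $U_t=1$. Let $X_1=0$ and $X_{t+1}=X_t-a_tY_t$, with nonrandom $a_t\in[0,1]$. Put $\Delta=\frac12n^{-1/3}$, and let $R(u)$ be the point of $[-\Delta,\Delta]$ nearest to $u$. We shall use $R_t(x)=R(x-\beta)$ at a set of at least $n/2$ times, and $R_t=0$, $Y_t=0$ at the others.

Suppose first that $a_t\ge n^{-2/3}$ for at least half of the $t\le n$. Use those times and take $\beta=\Delta$. Let $Y_t=2R_t(X_t)/a_t$ with probability $a_t/2$, and $Y_t=0$ otherwise. The conditional second moment is at most $\frac12$, and $|X_t-\beta|=\Delta$ for all $t$.

In the contrary case use the times with $a_t<n^{-2/3}$, with $\beta=1$ and no error. Then $X_t$ moves at most $\frac12$ in all, so $|X_t-\beta|\ge\Delta$ throughout.

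In both cases the average cost is at least $\frac14n^{-1/3}$, whereas the minimax cost has order $(\log n/n)^{1/2}$.
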